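# The Critical Radius of Constrained Concept Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models are trained for accuracy in the hope that an accurate model also explains itself correctly. Constrained Concept Refinement (CCR) tries to secure this by keeping each concept embedding within distance $\rho$ of its initial value. Its guarantees assume that the true concept weights are given, although in practice they are learned from labels together with the embeddings. We analyze this joint problem and find a sharp transition. For $n$ orthonormal concepts, of which $k\gg\sqrt n$ are active on average, it occurs at $\rho\sim\sqrt n/k$. Below this radius, gradient descent recovers every concept and every weight from labels alone. Above it, training can reach relative loss $O(1/k)$ and detect the correct concepts while reporting the effect of every concept with the wrong sign. For overcomplete tight frames in dimension $d$, even the global optimum becomes unfaithful beyond radius $\sqrt d/k$. We then remove the transition by giving the hard threshold a small negative slope. With this change, and with the active concepts correctly detected, optimizing task accuracy is equivalent to full concept supervision for any dictionary.

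## 1. Introduction

An interpretable-by-design model explains a prediction by listing the concepts it detected and the weight it gave to each (Koh et al., 2020). Scalable versions take their concept embeddings from a pretrained encoder (Oikarinen et al., 2023; Chattopadhyay et al., 2023). These embeddings are imprecise, so it is natural to tune them on the task. However, tuning lets concept scores carry information unrelated to their names, a problem known as *leakage* (Mahinpei et al., 2021).

Liang, Michielssen and Fattahi (2025) proposed CCR as a compromise: tune the embeddings, but only inside balls of radius $\rho$. In an orthogonal sparse model with $\rho=O(1/\sqrt k)$, they prove convergence to the true embeddings. The estimator in that proof receives the true weights, which are half of the explanation. Their practical algorithm has no such input and trains a randomly initialized linear layer instead. This leaves the central question open:

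*When embeddings and weights are both learned from labels, for which radii does optimizing accuracy produce the correct explanation?*

We answer it as follows.

- **A sharp threshold.** We determine the exact radius below which every stationary point is correct (Theorem 2.3). Above it, CCR can keep all signs reversed forever while becoming accurate. At a constant multiple of this radius, a slowly trained random layer keeps nearly half of its signs wrong, even with perfect initial embeddings (Theorem 2.5).
- **Recovery from labels alone.** Below the threshold, CCR converges linearly to the true embeddings and weights, without a warm start for the weights. A scalar label suffices. A *centered* threshold function removes the restriction to $\rho\lesssim\sqrt n/k$ (Theorem 3.1).
- **Application to concepts in superposition.** With more concepts than dimensions, the loss itself favors unfaithful models beyond radius $\sqrt d/k$ (Theorem 4.1). After centering, every stationary point uses the embeddings that concept annotations would have selected (Theorem 4.2).

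**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{1,2}$ for the largest column norm. The standard basis is $\mathbf e_1,\dots,\mathbf e_n$. The vector $v_{-i}$ is $v$ with its $i$th entry set to zero.

## 2. Revisiting CCR

**Assumption 2.1 (Generative model).** The matrix $D^*\in\mathbb R^{d\times n}$ has unit columns $\mathbf d_i^*$, and $L^*\in\mathbb R^{c\times n}$ has nonzero columns $\ell_i^*$. A sample is
$$x=D^*\beta,\qquad y=L^*\beta,\qquad \beta_i=\xi_i\alpha_i .$$
All $\xi_i,\alpha_i$ are independent. Each $\xi_i$ is Bernoulli with mean $p=k/n$, where $1\le k\le n/2$. Each $\alpha_i$ is symmetric, with $\mathbb E\alpha_i^2=1$ and $0<\gamma\le|\alpha_i|\le\Gamma$.

Liang et al. take $y=\langle x,z\rangle$ with Gaussian $z$, and give the learner the query answers $\ell_i^*=\langle\mathbf d_i^*,z\rangle$. Here $L^*$ is fixed and hidden, and only $(x,y)$ is observed. Appendix B explains why we use independent supports.

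The predictor has embeddings $D=(\mathbf d_i)$ and weights $L=(\ell_i)$:
$$f_{D,L}(x)=\sum_{i=1}^n\ell_i\,\psi_\nu(\langle\mathbf d_i,x\rangle),\qquad
\psi_\nu(s)=\begin{cases}s,&|s|\ge\gamma/2,\\-\nu s,&|s|<\gamma/2.\end{cases}$$
Standard CCR has $\nu=0$. For later use we allow $0\le\nu\le p/(1-p)$. Given initial embeddings $D^{(0)}$, set
$$\mathcal C=\{D:\|D-D^{(0)}\|_{1,2}\le\rho\},\qquad \epsilon=\|D^{(0)}-D^*\|_{1,2},\qquad r=\epsilon+\rho .$$

> **Algorithm 1 (CCR from labels).** Given samples $(x^h,y^h)_{h\le m}$, start at $(D^{(0)},L^{(0)})$ and repeat:
> 1. Compute the gradient $G=(G_D,G_L)$ of $\frac1{pm}\sum_h\|f_{D,L}(x^h)-y^h\|^2$ by backpropagation, using the slope of the current branch of $\psi_\nu$.
> 2. Replace $D$ by the projection of $D-\eta_DG_D$ onto $\mathcal C$, and replace $L$ by $L-\eta_LG_L$.

For $\nu=0$, this is the joint training scheme of Liang et al., with the squared loss and ball constraint of their theory.

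The test loss is $\mathcal L=p^{-1}\mathbb E\|f_{D,L}(x)-y\|^2$, so the zero predictor has loss $\|L^*\|^2$. When thresholding detects concept $i$ correctly, it multiplies the score by the *gate* $g_i=\xi_i-\nu(1-\xi_i)$. We therefore also consider the *exact-gate loss*
$$F(D,L)=\frac1p\,\mathbb E\Big\|\sum_ig_i\,\ell_i\langle\mathbf d_i,x\rangle-y\Big\|^2 .$$
Our landscape theorems concern $F$. Our training theorems concern Algorithm 1 itself, with its actual thresholds and a fixed finite sample.

The gate has mean and variance
$$q=p-\nu(1-p)\in[0,p],\qquad\theta=(1+\nu)^2p(1-p)\in[p/2,2p].$$
Let $a_i=\langle\mathbf d_i,\mathbf d_i^*\rangle$. Let $B$ have zero diagonal and entries $B_{ij}=\langle\mathbf d_i,\mathbf d_j^*\rangle$ for $i\ne j$, and write $\mathbf b_i$ for its $i$th row, viewed as a vector. We call $w_i=a_i\ell_i$ the *reported weight* of concept $i$. It is the effect of that concept through the unit that bears its name. Put $W=(w_i)$.

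**Lemma 2.2.** *Under Assumption 2.1,*
$$F=\|R\|^2+V,\qquad R=W+qLB-L^*,\qquad V=\theta\sum_i\|\ell_i\|^2\|\mathbf b_i\|^2. \tag{1}$$
*Moreover, $\|qLB\|^2\le2kV$ and $\|W-L^*\|^2\le3kF$.*

### 2.1. A Major Hurdle: Reversed Explanations

The term $qLB$ is a second route from the input to the prediction, and it bypasses the concept names. If all embeddings tilt by $\rho$ in a coordinated way, the $k$ active units add up to a linear predictor whose norm is $k\rho$ times a typical weight. The named concepts supply a predictor whose norm is $\sqrt n$ times a typical weight. The two routes thus compete when $\rho\approx\sqrt n/k$. The exact crossing point is the *critical radius*
$$\rho_c=\frac1{\sqrt{1+q^2(n-1)}} . \tag{2}$$
For $\nu=0$ and $k\gg\sqrt n$, it equals $(1+o(1))\sqrt n/k$.

A feasible pair $(D,L)$ is *stationary* if $F$ has nonnegative derivative in every feasible direction.

**Theorem 2.3 (Sharp threshold).** *Suppose that Assumption 2.1 holds, $D^*$ is square and orthogonal, and $\epsilon\le\rho$.*

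*(a) If $r<\rho_c$, every stationary point satisfies $\mathbf d_i=a_i\mathbf d_i^*$ with $a_i>0$, and $w_i=\ell_i^*$, for all $i$.*

*(b) Let $\nu=0$ and $L^*\in\{\pm1\}^{1\times n}$. For all $0\le\epsilon\le\rho$ with $\rho_c<r<1$, there is an initialization with error $\epsilon$ for which $F$ has a constrained local minimizer satisfying*
$$\ell_i\ell_i^*<0\quad\text{for all }i,\qquad \frac{F}{\|L^*\|^2}\le\frac1{k(1-\rho_c/r)^2}.$$

The proof is in Appendix C.1. Part (a) rests on an inequality that bounds $F$ by its own directional derivatives. For part (b), we minimize $F$ exactly over all models with reversed signs.

We next show that training is caught by such models. Both training theorems use the following conditions.

**Assumption 2.4 (Training regime).** Assumption 2.1 holds, $D^*$ is square and orthogonal, $\epsilon<\rho$, and $n$ is large. In addition:

1. $\|L^*\|$, $\|L^{(0)}\|$, $1/\min_i\|\ell_i^*\|$ and $1/(\rho-\epsilon)$ are at most $n^E$.
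2. $n^{-C_2}\le\eta_D,\eta_L\le n^{-C_1}$, and there are $m\ge n^{C_3}$ independent samples.
3. $r\le c_0\sqrt{\log(e/p)/\log n}$.

The constants are chosen in order. First, $E,\gamma,\Gamma$ are arbitrary. Then $C_1$ is sufficiently large, and $C_2\ge2C_1$ is arbitrary. Finally, $C_3$ is sufficiently large and $c_0>0$ is sufficiently small.

Condition 3 ensures that thresholding usually finds the active concepts. It permits a constant radius when $k\le n^{1-\Omega(1)}$. When $k/\sqrt n\to\infty$, it permits every fixed multiple of $\sqrt n/k$.

**Theorem 2.5 (Wrong signs persist).** *Run Algorithm 1 under Assumption 2.4, with a scalar label, $\nu=0$, $D^{(0)}=D^*$ and $\eta_L\le n^{-C_1}\eta_D$.*

*(a) Let $L^*\in\{\pm1\}^{1\times n}$ and $\rho\ge(1+1/n)\rho_c$. Suppose that $\ell_i^{(0)}\ell_i^*\le-n^{-E}$ for all $i$. With probability at least $1-e^{-n}$, every weight has the wrong sign at every iteration. After polynomially many iterations, all iterates satisfy*
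$$\mathcal L/\|L^*\|^2=O\big(k^{-1}(1-\rho_c/\rho)^{-2}\big).$$

*(b) Let $L^*$ and $L^{(0)}$ be independent standard Gaussian vectors, and take $E=2$. For every $\phi\in(0,1/4]$ there is $C_\phi$ such that, if $\rho\ge C_\phi\sqrt n/k$, the following holds with probability $1-O(1/n)$. Condition 1 is satisfied, and at least $(1/2-\phi)n$ weights have the wrong sign at every iteration. After polynomially many iterations, all iterates satisfy $\mathcal L/\|L^*\|^2=O(1/k)$.*

These models pass the usual checks. Their predictions are accurate and their embeddings have barely moved. By Lemma C.2, they also list exactly the right concepts on almost every input. Yet, for the affected concepts, evidence that raises the label is displayed as evidence that lowers it.

## 3. Our Proposed Remedy

Equation (1) locates the cause of the failure. Errors in different embeddings accumulate because the gate has positive mean $q$. We cancel this mean by choosing
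$$\nu=\frac p{1-p}, \tag{3}$$
and call the resulting algorithm *centered CCR*. It has $q=0$ and $\rho_c=1$. It adds no trainable parameter and needs no concept annotation.

### 3.1. Accuracy and Interpretability Guarantees

The next theorem covers standard CCR, centered CCR, and every slope between them.

**Theorem 3.1 (Recovery from labels).** *Suppose that Assumption 2.4 holds and $r\le(1-1/n)\rho_c$. There is $\tau\ge n^{-O(1)}$ such that, with probability at least $1-e^{-n}$, Algorithm 1 satisfies the following for all $t\ge0$:*

- ***(Interpretability)*** *For every concept $i$,*
$$\bigg\|\frac{\mathbf d_i^{(t)}}{\|\mathbf d_i^{(t)}\|}-\mathbf d_i^*\bigg\|^2+\Big\|\,\|\mathbf d_i^{(t)}\|\,\ell_i^{(t)}-\ell_i^*\Big\|^2\le n^{O(1)}(1-\tau)^t.$$
- ***(Accuracy)*** $\ \mathcal L(D^{(t)},L^{(t)})\le n^{O(1)}(1-\tau)^t$.

The theorem allows the initial weights and step sizes of Theorem 2.5. Hence, for standard CCR with $k\gg\sqrt n$, changing only the radius from $(1-1/n)\rho_c$ to $(1+1/n)\rho_c$ can turn exact recovery into permanent reversal of every sign.

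For comparison, take $k=n^{2/3}$. The guarantee of Liang et al. requires known weights and radius $O(n^{-1/3})$. With unknown weights, standard CCR succeeds up to radius of order $n^{-1/6}$ and can fail beyond it. Centered CCR succeeds at constant radius.

## 4. Application: Concepts in Superposition

Practical vocabularies often contain more concepts than dimensions. In this setting, the failure reaches the global optimum.

**Theorem 4.1 (Accuracy favors leakage).** *Suppose that Assumption 2.1 holds with $D^*D^{*\top}=(n/d)I$, $n\ge2d$ and $k\le d$. Let $\nu=0$, $D^{(0)}=D^*$, $0<\rho\le1/2$, and $L^*=z^\top D^*$ with $z\sim\mathcal N(0,I_d)$. With probability at least $1-2ne^{-k/8}-3e^{-\Omega(d)}$, every constrained global minimizer of $F$ satisfies*
$$\frac{\|W-L^*\|}{\|L^*\|}\le8\sqrt{\frac kd}+\frac{12k\rho}{\sqrt d},\qquad
\frac{\|W\|}{\|L^*\|}\le\frac{18\sqrt d}{k\rho},\qquad
\frac F{\|L^*\|^2}\le\frac{80}{k\rho^2}.$$
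*Furthermore, every pair $(D,L)$ satisfies $F\ge\frac k{4d}\|W\|^2$.*

Suppose that $\sqrt d\ll k\ll d$. For $\rho\ll\sqrt d/k$, the optimum reports nearly the true weights. For $\rho\gg\sqrt d/k$, its reported weights account for a vanishing part of the prediction. Any model with $\|W\|\ge\|L^*\|/2$ then has a loss larger by a factor $\Omega(k^2\rho^2/d)$.

Centering removes this incentive for every dictionary.

**Theorem 4.2 (Labels replace concept annotations).** *Suppose that Assumption 2.1 and (3) hold, with $D^*$ arbitrary. Suppose that all $a_i$ are positive throughout $\mathcal C$. For a feasible pair $(D,L)$, the following are equivalent:*

1. *It is stationary.*
2. *It is a constrained global minimizer of $F$.*
3. *Each $\mathbf d_i$ maximizes $\operatorname{Corr}(\langle\mathbf d,x\rangle,\beta_i)$ over its ball, and $w_i=\ell_i^*/(1+\theta\|\mathbf b_i\|^2/a_i^2)$.*

The correlation in item 3 is what one would maximize if the concept values $\beta_i$ were annotated. The theorem holds even when the balls do not contain the true embeddings. Every reported weight is a positive multiple of the true one, so no sign can be reversed. In the setting of Theorem 4.1, the theorem gives $\mathbf d_i\parallel\mathbf d_i^*$ and $\|W-L^*\|\le(2k/d)\|L^*\|$ at every radius below one.

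## Impact Statement

Small embedding drift and high accuracy are often offered together as evidence that a tuned concept model is still interpretable. Our results show when this evidence is sound and how it can mislead. The safe radius depends on the explanation length, so the two should be chosen together. The results are theoretical. We report no experiments and do not claim that any published model lies in the failure regime.

## A. Related Literature

**Explainable AI.** The closest work is Liang et al. (2025), from which we take the architecture, the constraint and the recovery criterion. D. Srivastava et al. (2024) and Schmalwasser et al. (2026) show that sufficiently wide bottlenecks can be accurate with random concepts. In our failure mode, the concepts are almost exactly right and the active set is correct. The error lies in the weights, and training preserves it.

**Identifiability.** Bortolotti et al. (2025) identify discrete concepts and an inference layer at maximum likelihood, under conditions that exclude deterministic shortcuts. Lachapelle et al. (2023) use a rich family of sparse tasks, and Gupta et al. (2023) use local, extremely sparse motifs. These results describe optimal or nearly optimal predictors. They do not show that gradient descent finds one.

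**Dictionary learning.** Arora et al. (2015) prove local recovery from a reconstruction objective. Mairal et al. (2012) optimize a dictionary for a task without a recovery guarantee. Lee et al. (2022) obtain convergence for a low-rank supervised formulation, which determines products of factors rather than individual atoms. We know of no earlier sharp radius for joint recovery of concepts and weights from labels.

**Techniques.** Identity (1) is a mean–variance calculation of the kind used for dropout (N. Srivastava et al., 2014). Centering the gate parallels the centering of regressors in Robinson (1988). We also use the proximal Polyak–Łojasiewicz method (Karimi et al., 2016), separation of the two layers' time scales (Marion and Berthier, 2023), and convexity in the products of the two layers (Pilanci and Ergen, 2020).

## B. Further Discussion

**Independent supports.** Liang et al. use supports of size exactly $k$. With a hidden scalar layer, exact recovery is impossible in that model. Indeed, take $D^*=I$, $L=L^*$, and $\ell_i\mathbf d_i=(\ell_i^*-ku_i)\mathbf e_i+u$ for any sufficiently small vector $u$. The gates are correct, and the prediction is $y-k\langle u,\beta\rangle+k\langle u,\beta\rangle=y$.

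**Choice of slope.** The slope need not match (3) exactly. Any admissible $\nu$ within $n^{-1/2}$ of that value has $\rho_c\ge1/\sqrt2$. In Theorem 3.1, the scores of inactive concepts tend to zero, so the limiting explanation is still sparse.

**Gates in superposition.** For a tight frame, let $\mu=\max_{i\ne j}|\langle\mathbf d_i^*,\mathbf d_j^*\rangle|$ and suppose that $r\le1$. The error $\langle\mathbf d_i,x\rangle-\beta_i$ is a sum of independent centered terms bounded by $(\mu+r)\Gamma$, with total variance $O(k/d)$. By Bernstein's inequality, all gates are correct with probability $1-n^{-C}$ once $k/d+\mu+r$ is a sufficiently small multiple of $1/\log n$. This is the regime in which Section 4 describes the thresholded predictor.

**Scope.** We assume squared loss and independent symmetric coefficients, and we do not optimize the polynomial bounds. Theorem 2.5 uses a scalar label and a slowly trained linear layer. The local minima of Theorem 2.3 do not depend on step sizes. Cross-entropy, correlated concepts, and the threshold for generic vector labels remain open.

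## C. Proof of Theorems

In C.1–C.3 and the associated lemmas, we rotate coordinates so that $D^*=I$. Then $\mathbf d_i=a_i\mathbf e_i+\mathbf b_i$. For scalar labels, we also assume that all $\ell_i^*>0$. This is achieved by simultaneously changing the signs of $\mathbf d_i^*,\beta_i,\ell_i^*,\mathbf d_i$ and $\ell_i$ before rotating.

A feasible $\mathbf d_i$ lies within $r<1$ of $\mathbf e_i$, so their angle is at most $\arcsin r$. Thus $a_i>0$, and $\mathbf t_i=\mathbf b_i/a_i$ satisfies $\|\mathbf t_i\|\le r/\sqrt{1-r^2}$. Define
$$\kappa=\frac{qr\sqrt{n-1}}{\sqrt{1-r^2}}=\frac r{\rho_c}\sqrt{\frac{1-\rho_c^2}{1-r^2}}.$$
We have $\kappa\le r/\rho_c$ when $r\le\rho_c$, and $\kappa\ge r/\rho_c$ when $r\ge\rho_c$. All lemmas are proved in C.6.

### C.1. Proof of Theorem 2.3

Write $u_i=\frac12\nabla_{\ell_i}F$ and $v_i=\frac12\nabla_{\mathbf d_i}F$, and let $R_i$ be the $i$th column of $R$.

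**Lemma C.1.** *Suppose that $\kappa<1$, and set $A=3k/(1-\kappa)$. For arbitrary $a_i'>0$, define*
$$\pi_i=\frac{A\theta\|\mathbf b_i\|^2/a_i+2a_i}{a_i'}>0,\qquad h_i=\frac A{a_i}R_i+(2-\pi_i)\ell_i.$$
*At every feasible point,*
$$F\le\sum_i\langle u_i,h_i\rangle+\sum_i\pi_i\langle v_i,\mathbf d_i-a_i'\mathbf e_i\rangle. \tag{4}$$

**Step 1: Below the threshold.** Take $a_i'=1$. At a stationary point, $u_i=0$. Since $\mathbf e_i$ is feasible, we also have $\langle v_i,\mathbf d_i-\mathbf e_i\rangle\le0$. Hence (4) gives $F=0$. Lemma 2.2 yields $W=L^*$. Each $\ell_i$ is therefore nonzero, and $V=0$ forces $\mathbf b_i=0$. This proves (a).

**Step 2: A lower bound for reversed models.** Now $q=p$, $\kappa>1$ and $L^*=\mathbf 1^\top$. Consider all models with $\|D-I\|_{1,2}\le r$ and with every $\ell_i<0$. Set
$$s=-\frac1n\sum_iw_i,\qquad \mu=\frac pn\sum_iw_i\langle\mathbf t_i,\mathbf 1\rangle,\qquad h=1-\frac1\kappa,\qquad\vartheta=\frac{1-p}{p(n-1)}\le\frac1k.$$
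Since $|\langle\mathbf t_i,\mathbf 1\rangle|\le\sqrt{n-1}\|\mathbf t_i\|$, we have $\mu\le\kappa s$. The mean entry of $-R$ is thus $1+s-\mu\ge1-h\mu$. Cauchy–Schwarz also gives $V\ge n\vartheta\mu^2$. Therefore
$$F/n\ge(1-h\mu)_+^2+\vartheta\mu^2\ge\frac\vartheta{h^2+\vartheta},$$
where the last inequality is an equality at $\mu_0=h/(h^2+\vartheta)$.

**Step 3: Attaining the bound.** Choose
$$a_i=1-r^2,\qquad\mathbf t_i=-\frac r{\sqrt{1-r^2}}\frac{\mathbf 1_{-i}}{\sqrt{n-1}},\qquad w_i=-\frac{\mu_0}\kappa.$$
Then $\|\mathbf d_i-\mathbf e_i\|=r$, each entry of $R$ equals $h\mu_0-1$, and $V=n\vartheta\mu_0^2$. This point minimizes $F$ among reversed models. Since $\ell_i<0$ is an open condition, it is a local minimizer subject to $\|D-I\|_{1,2}\le r$. Its loss is at most $n/(kh^2)$, and $h\ge1-\rho_c/r$.

Finally, set $\mathbf d_i^{(0)}=\mathbf e_i+(\epsilon/r)(\mathbf d_i-\mathbf e_i)$. The resulting set $\mathcal C$ contains this point and lies inside $\{\|D-I\|_{1,2}\le r\}$. The point therefore remains a local minimizer, which proves (b). ∎

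### C.2. Proof of Theorem 2.5

Under Assumption 2.4, "poly" denotes a bound $n^{O(1)}$ whose exponent depends only on $E,\gamma,\Gamma$. We take $c_0$ small enough that $r\le1/4$. Since
$$\|\ell_i^*\|\|\mathbf b_i\|\le a_i\|\ell_i\|\|\mathbf b_i\|+\|w_i-\ell_i^*\|,$$
Lemma 2.2 implies that, at every feasible point,
$$\|B\|^2+\sum_i\|\ell_i\|^2\|\mathbf b_i\|^2+\|W-L^*\|^2\le\mathrm{poly}\cdot F. \tag{5}$$

The next two lemmas hold for every admissible $\nu$ and every output dimension.

**Lemma C.2.** *Fix $N=\mathrm{poly}$ and a constant $C>0$. If $c_0$ is small enough and $C_3$ is large enough, then with probability at least $1-e^{-n}$, simultaneously on $\Omega=\mathcal C\times\{\|L\|\le N\}$,*
$$\|G-\nabla F\|^2\le n^{-C}\min(1,F),\qquad|\mathcal L-F|\le n^{-C}F.$$
*Moreover, $\mathbb P(\|D^\top x-\beta\|_\infty\ge\gamma/2)\le n^{-C}$ for each $D\in\mathcal C$.*

**Lemma C.3.** *There are $N,H=\mathrm{poly}$, with $H\ge1$, such that $F$, $\|\nabla F\|$ and $\|\nabla^2F\|_2$ are at most $H$ on $\Omega$, and the following holds. If $\eta_D,\eta_L\le1/(2H)$, then on the event of Lemma C.2 all iterates $X_t=(D^{(t)},L^{(t)})$ lie in $\Omega$. Writing $F_t=F(X_t)$, every $Z=(Z_D,Z_L)$ with $D^{(t)}+Z_D\in\mathcal C$ satisfies*
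$$F_{t+1}\le F_t+\langle\nabla F(X_t),Z\rangle+\frac{\|Z_D\|^2}{\eta_D}+\frac{\|Z_L\|^2}{\eta_L}+n^{-C}\min(1,F_t). \tag{6}$$

We work on this event, and choose $C$ after the step-size exponents. Now let the label be scalar, with $\nu=0$ and $D^{(0)}=I$. Call a set $J\subseteq\{1,\dots,n\}$ *locked* if
$$\rho\Big(\ell_i^{*2}+p^2\sum_{j\in J\setminus\{i\}}\ell_j^{*2}\Big)^{1/2}\ge(1+1/n)\,\ell_i^*\qquad\text{for all }i\in J. \tag{7}$$
Set $\Phi(L)=\min_{D\in\mathcal C}F(D,L)$ and $\delta=\min_j\ell_j^*/(3kn)$.

**Lemma C.4.** *Let $J$ be locked, and suppose that $\ell_j<0$ for all $j\in J$. If $D\in\mathcal C$ and $F(D,L)\le\Phi(L)+\zeta$, then*
$$\frac{\partial F}{\partial\ell_i}(D,L)\ge2\delta-\frac\zeta{|\ell_i|}-4|\ell_i|\qquad\text{for all }i\in J.$$

In words, once the embeddings have adapted, a wrong weight that approaches zero is pushed back. In Steps 1–3, let $J$ be any nonempty locked set with $\ell_i^{(0)}\le-n^{-E}$ on $J$. Put $b=\min(\delta/8,n^{-E}/2)$ and $\zeta=\min(1,\delta b/4)$. Both are at least $1/\mathrm{poly}$.

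**Step 1: The embeddings track their optimum.** Let $\Delta_t=F_t-\Phi(L^{(t)})$. Each iteration moves $L$ by at most $2H\eta_L$, and $\Phi$ is $H$-Lipschitz on $\{\|L\|\le N\}$. Let $D'$ attain $\Phi(L^{(t)})$, and apply (6) with $Z=(\tau(D'-D^{(t)}),0)$ and $\tau=\zeta\eta_D/(4n)$. Since $F$ is convex in $D$ and $\|D'-D^{(t)}\|^2\le n$,
$$\Delta_{t+1}\le(1-\tau)\Delta_t+\tau\zeta/4+2H^2\eta_L+n^{-C}.$$
For large $C_1$ and $C$, each of the last two terms is at most $\tau\zeta/4$. Thus $\Delta_t\le\zeta$ for all $t\ge t_0=\lceil\tau^{-1}\log(4H/\zeta)\rceil$. Up to time $t_0$, the weights move by at most
$$2H\eta_Lt_0\le\mathrm{poly}\cdot\eta_L/\eta_D\le b/2.$$

**Step 2: The signs on $J$ never change.** We claim that $\ell_i^{(t)}\le-b/2$ for all $t$ and all $i\in J$. Step 1 proves this for $t\le t_0$. Suppose that it holds at some $t\ge t_0$.

If $\ell_i^{(t)}\le-b$, the next step preserves the claim, since its length is at most $b/2$. Otherwise $b/2\le|\ell_i^{(t)}|\le b$, and Lemma C.4 gives $\partial F/\partial\ell_i\ge\delta$. The gradient error is smaller than $\delta$ for large $C$, so the step decreases $\ell_i$. The claim follows by induction.

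**Step 3: The loss still becomes small.** Let $(D^\circ,L^\circ)$ be feasible, with $\|L^\circ\|\le\mathrm{poly}$, $\ell_i^\circ\le0$ on $J$, and $\ell_i^\circ=0$ outside $J$. Write $F^\circ$ for its loss. At the current iterate, define $Z$ by
$$Z_L=L^\circ-L,\qquad (Z_D)_i=\begin{cases}(\ell_i^\circ/\ell_i)(\mathbf d_i^\circ-\mathbf d_i),&i\in J,\\0,&i\notin J.\end{cases}$$
The derivative of $\ell_i\mathbf d_i$ along $Z$ is $\ell_i^\circ\mathbf d_i^\circ-\ell_i\mathbf d_i$. Since $F$ is a convex function of these products, $\langle\nabla F,Z\rangle\le F^\circ-F$.

By Step 2, there is $K=\mathrm{poly}$, with $K\ge1$, such that $\|Z\|^2\le K$ and $0\le\ell_i^\circ/\ell_i\le K$ on $J$. Thus $\tau Z$ is a feasible displacement whenever $0\le\tau\le1/K$, and (6) gives
$$F_{t+1}-F^\circ\le(1-\tau)(F_t-F^\circ)+\tau^2K/\eta_L+n^{-C}.$$
Let $\zeta'=\min(1,\|L^*\|^2/n)$. Take $\tau=\eta_L\zeta'/(3K)$ and $C$ so large that $n^{-C}\le\tau\zeta'/3$. After polynomially many iterations, all iterates satisfy
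$$F_t\le F^\circ+\|L^*\|^2/n. \tag{8}$$
Lemma C.2 also gives $\mathcal L\le2F$.

**Step 4: Proof of (a).** The set of all concepts is locked, because (7) reads $\rho/\rho_c\ge1+1/n$. Use the point constructed in C.1 as $(D^\circ,L^\circ)$. Its weights have magnitude at most $2/h\le2(n+1)$. Step 2 and (8) prove the claim.

**Step 5: Proof of (b).** Choose $M\ge1$ such that a standard Gaussian exceeds $M$ in magnitude with probability at most $\phi$. In the original signs, let
$$J=\{i:\ell_i^{(0)}\ell_i^*<0,\ |\ell_i^*|\le M\}.$$
Each index belongs to $J$ with probability at least $(1-\phi)/2$, and $\mathbb E[\ell_i^{*2}\mathbf 1_{i\in J}]>0.09$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$,
$$|J|\ge(1/2-\phi)n,\qquad\sum_{j\in J\setminus\{i\}}\ell_j^{*2}\ge n/20\quad\text{for every }i.$$
With probability $1-O(1/n)$, both Gaussian vectors have norm at most $n^2$ and no entry smaller than $n^{-2}$ in magnitude. Taking $C_\phi=9M$ makes $J$ locked and gives $p\rho\sqrt{|J|}\ge4$.

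Return to the convention $\ell_i^*>0$. Put $s=\|L^*\|/\sqrt{|J|}$. Let $\ell_i^\circ=-s$ on $J$ and $\ell_i^\circ=0$ elsewhere. Define
$$u_j=\frac{\ell_j^*-\ell_j^\circ}{p\,|J\setminus\{j\}|},\qquad\mathbf d_i^\circ=\mathbf e_i-\frac{u_{-i}}s.$$
Then $\|u\|\le4\|L^*\|/(p|J|)\le\rho s$, so this point is feasible. Substitution in (1) gives $R=0$ and
$$F^\circ\le p|J|\,\|u\|^2\le64\|L^*\|^2/k.$$
Step 2 and (8) complete the proof. ∎

### C.3. Proof of Theorem 3.1

We turn (4) into a descent direction of squared length at most $\mathrm{poly}\cdot F$. Since $\kappa\le1-1/n$, we have $A\le3kn$.

**Step 1: A nearby feasible point on the correct ray.** Let $\sigma=\rho-\epsilon$, and set
$$\mu_i=\frac{\|\mathbf b_i\|}{\|\mathbf b_i\|+\sigma},\qquad a_i'=(1-\mu_i)a_i+\mu_i.$$
If $\mathbf b_i=0$, then $a_i'\mathbf e_i=\mathbf d_i$. Otherwise
$$a_i'\mathbf e_i=(1-\mu_i)\mathbf d_i+\mu_i\big(\mathbf e_i-\sigma\mathbf b_i/\|\mathbf b_i\|\big)$$
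is a convex combination of feasible points. In either case $a_i'\mathbf e_i$ is feasible, $a_i,a_i'\in[3/4,5/4]$, and $|a_i'-a_i|\le\|\mathbf b_i\|/\sigma$. Consequently,
$$|2-\pi_i|+\|\mathbf d_i-a_i'\mathbf e_i\|\le\mathrm{poly}\cdot\|\mathbf b_i\|. \tag{9}$$

**Step 2: Linear convergence.** Let $Y$ have embedding components $\pi_i(\mathbf d_i-a_i'\mathbf e_i)$ and weight components $h_i$. Inequality (4) says that $\langle\nabla F,Y\rangle\ge2F$. By (5) and (9), there is $K=\mathrm{poly}$, with $K\ge1$, such that $\|Y\|^2\le KF$ and all $\pi_i\le K$.

Put $s=\min(\eta_D,\eta_L)/K$. The displacement $-sY$ is feasible, so for large $C$, (6) yields
$$F_{t+1}\le(1-2s+s+n^{-C})F_t\le(1-s/2)F_t.$$
Since $F_0\le H$ and $\mathcal L\le2F$, this proves the accuracy claim with $\tau=s/2$. Finally,
$$\big\|\mathbf d_i/\|\mathbf d_i\|-\mathbf e_i\big\|\le2\|\mathbf b_i\|/a_i,\qquad
\big\|\|\mathbf d_i\|\ell_i-\ell_i^*\big\|\le\|w_i-\ell_i^*\|+\|\ell_i\|\|\mathbf b_i\|.$$
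The interpretability claim now follows from (5). ∎

### C.4. Proof of Theorem 4.1

**Step 1: The cost of reported weights.** The frame identity gives
$$\|\mathbf b_i\|^2=\frac nd\|\mathbf d_i\|^2-a_i^2\ge\frac n{2d}a_i^2.$$
Hence $F\ge V\ge\frac k{4d}\|W\|^2$.

**Step 2: Small radii.** The matrix $B^*=D^{*\top}D^*-I$ has spectral norm at most $n/d$. By (1),
$$F(D^*,L^*)\le\big((k/d)^2+k/d\big)\|L^*\|^2\le(2k/d)\|L^*\|^2.$$
At a minimizer, Step 1 therefore gives $\|W\|\le3\|L^*\|$. Since $a_i\ge1/2$, we get $\|L\|\le6\|L^*\|$.

The matrix $B-B^*$ is the off-diagonal part of $(D-D^*)^\top D^*$. Thus $\|B-B^*\|_2\le\rho n/\sqrt d+\rho\le2\rho n/\sqrt d$. The first claimed bound follows from
$$\|W-L^*\|\le\sqrt F+p\|L\|\|B\|_2.$$

**Step 3: Large radii.** The function $z\mapsto\|L^*\|_1=\sum_i|\ell_i^*|$ has mean $n\sqrt{2/\pi}$ and Lipschitz constant at most $n/\sqrt d$. Gaussian concentration and a union bound show that, with the stated probability,
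$$\|L^*\|_1\ge n/2,\qquad\sqrt d/2\le\|z\|\le2\sqrt d,\qquad\max_i\ell_i^{*2}\le k/4.$$
Put $S=p\rho\|L^*\|_1/\|z\|\ge k\rho/(4\sqrt d)$, and consider
$$\mathbf d_i=\mathbf d_i^*+\rho\operatorname{sign}(\ell_i^*)\frac z{\|z\|},\qquad L=sL^*,\qquad s=\frac1{1-p+k/d+S}.$$
Here $p\sum_i\ell_i\mathbf d_i=s(k/d+S)z$ and $a_j=1+\rho|\ell_j^*|/\|z\|$. Therefore
$$R_j=(1-p)a_j\ell_j+\Big\langle p\sum_i\ell_i\mathbf d_i,\mathbf d_j^*\Big\rangle-\ell_j^*=s(1-p)\rho\,\frac{\ell_j^*|\ell_j^*|}{\|z\|}.$$
It follows that $\|R\|^2\le s^2(k/d)\|L^*\|^2$. Since $\|\mathbf b_i\|^2\le4n/d$, we also have $V\le4s^2(k/d)\|L^*\|^2$. Using $s\le1/S$, we obtain $\min F\le80\|L^*\|^2/(k\rho^2)$. Step 1 then gives $\|W\|^2\le320d\|L^*\|^2/(k\rho)^2$ at every minimizer. ∎

### C.5. Proof of Theorem 4.2

Since $a_i>0$, we may use $(\mathbf d_i,w_i)$ as coordinates. This smooth change of variables preserves stationarity. With $q=0$, identity (1) becomes
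$$F=\sum_i\Big(\|w_i-\ell_i^*\|^2+\theta N_i(\mathbf d_i)\|w_i\|^2\Big),\qquad N_i=\frac{\|\mathbf b_i\|^2}{a_i^2}.$$
Also, $\operatorname{Corr}(\langle\mathbf d_i,x\rangle,\beta_i)=(1+N_i)^{-1/2}$.

For fixed $\mathbf d_i$, the unique optimal weight is $w_i=\ell_i^*/(1+\theta N_i)$. Its loss is $\|\ell_i^*\|^2\theta N_i/(1+\theta N_i)$, which is strictly increasing in $N_i$. Thus items 2 and 3 are equivalent, and they imply item 1.

Conversely, at a stationary point each $w_i$ has this optimal value, which is nonzero. Hence $\mathbf d_i$ is stationary for $N_i$ on its ball. Consider
$$\varphi(\mathbf d)=a_i(\mathbf d)\big(N_i(\mathbf d)-N_i(\mathbf d_i)\big)=\frac{\|\mathbf b_i(\mathbf d)\|^2}{a_i(\mathbf d)}-N_i(\mathbf d_i)\,a_i(\mathbf d).$$
This function is convex, because $a_i$ and $\mathbf b_i$ are linear in $\mathbf d$ and $a_i>0$. It vanishes at $\mathbf d_i$, where its gradient is $a_i\nabla N_i$. Therefore $\varphi\ge0$ on the ball, so $\mathbf d_i$ minimizes $N_i$. This proves item 3. ∎

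### C.6. Proof of Lemmas

#### C.6.1. Proof of Lemma 2.2

Since $g_j\beta_j=\beta_j$, the prediction error with exact gates is $\sum_j\beta_jU_j$, where
$$U_j=w_j-\ell_j^*+\sum_{i\ne j}g_iB_{ij}\ell_i.$$
Conditionally on $\xi$, the cross terms in its squared norm have mean zero. Moreover, $U_j$ is independent of $\xi_j$. Hence $F=\sum_j\mathbb E\|U_j\|^2$. The vector $U_j$ has mean $R_j$ and total variance $\theta\sum_iB_{ij}^2\|\ell_i\|^2$, which proves (1).

Next,
$$\|qLB\|\le q\sum_i\|\ell_i\|\|\mathbf b_i\|\le q\sqrt{nV/\theta}\le\sqrt{2kV}.$$
Thus $\|W-L^*\|\le\|R\|+\sqrt{2kV}\le\sqrt{(1+2k)F}\le\sqrt{3kF}$. ∎

#### C.6.2. Proof of Lemma C.1

Differentiating (1) gives
$$u_i=a_iR_i+qR\mathbf b_i+\theta\|\mathbf b_i\|^2\ell_i,\qquad\langle v_i,\mathbf e_i\rangle=\langle\ell_i,R_i\rangle,\qquad\langle v_i,\mathbf d_i\rangle=\langle u_i,\ell_i\rangle.$$
Set $s_i=-\langle\ell_i,R_i\rangle$. The last two identities imply
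$$a_i's_i=\langle v_i,\mathbf d_i-a_i'\mathbf e_i\rangle-\langle u_i,\ell_i\rangle. \tag{10}$$

The $i$th entry of $\mathbf t_i$ is zero. Two applications of Cauchy–Schwarz therefore give
$$q\Big|\sum_i\langle R_i,R\mathbf t_i\rangle\Big|\le\frac{qr}{\sqrt{1-r^2}}\sum_i\|R_i\|\sqrt{\|R\|^2-\|R_i\|^2}\le\kappa\|R\|^2.$$
Pairing $u_i$ with $R_i/a_i$ and summing, we obtain
$$(1-\kappa)\|R\|^2\le\sum_i\frac{\langle u_i,R_i\rangle+\theta\|\mathbf b_i\|^2s_i}{a_i}. \tag{11}$$
Pairing $u_i$ with $\ell_i$ instead, and using Lemma 2.2, gives
$$\sum_i\big(\langle u_i,\ell_i\rangle+a_is_i\big)=V+\langle R,qLB\rangle\ge V/2-k\|R\|^2.$$
Hence $F\le3k\|R\|^2+2\sum_i(\langle u_i,\ell_i\rangle+a_is_i)$. Bounding $\|R\|^2$ by (11) and eliminating $s_i$ with (10) yields (4). ∎

#### C.6.3. Proof of Lemma C.2

**Gate errors.** Let $\Lambda=\log(e/p)$. For each integer $j\ge1$,
$$p\Lambda^j=e^{1-\Lambda}\Lambda^j\le e(j/e)^j\le j!\le\frac{(2j)!}{2^jj!}.$$
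Comparing power series gives
$$\mathbb Ee^{t\beta_i}\le1+p(\cosh(t\Gamma)-1)\le e^{t^2\Gamma^2/(2\Lambda)}.$$
By Chernoff's bound and condition 3, every $\Delta$ with $\|\Delta\|\le r$ satisfies
$$\mathbb P\big(|\langle\Delta,\beta\rangle|\ge\gamma/2\big)\le2n^{-\gamma^2/(8\Gamma^2c_0^2)}=:P_0.$$
Gate $i$ is correct whenever $|\langle\mathbf d_i-\mathbf e_i,\beta\rangle|<\gamma/2$. A union bound proves the last claim of the lemma.

For a class of VC dimension $v$, the expected largest gap between empirical and true probabilities is $O(\sqrt{v/m})$ (Vershynin, 2018, Theorem 8.3.23). Apply this to halfspaces, with $v=n+1$, and use the bounded differences inequality. With probability at least $1-e^{-2n}$, the fraction of training samples with some incorrect gate is at most
$$P_1=nP_0+O(n\sqrt{n/m}),$$
simultaneously for all $D\in\mathcal C$.

If all $\|\mathbf b_i\|<\gamma/(4\Gamma\sqrt n)$, then every gate is correct on every input, because $a_i\ge3/4$. Otherwise (5) gives $F\ge1/\mathrm{poly}$. Individual losses and gradients are at most poly on $\Omega$. Replacing the actual gates by exact gates thus changes $G$ by at most $\mathrm{poly}\cdot P_1\sqrt F$. It changes the test loss by at most $\mathrm{poly}\cdot P_0F$.

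**Sampling error.** Define $\Theta_{ij}=B_{ij}\ell_i$ for $i\ne j$, and $\Theta_{ii}=w_i-\ell_i^*$. With exact gates, the prediction error is $\sum_{i,j}\Theta_{ij}g_i\beta_j$. The empirical and population losses are therefore quadratic forms in $\Theta$, determined by the second moments of the $n^2$ variables $g_i\beta_j$.

These variables are bounded by $\Gamma$. By Hoeffding's inequality and a union bound, all their empirical second moments are accurate to $O(\Gamma^2\sqrt{n/m})$ with probability at least $1-e^{-2n}$. The Jacobian of $(D,L)\mapsto\Theta$ has norm at most poly on $\Omega$, and $\|\Theta\|^2\le\mathrm{poly}\cdot F$ by (5). The two gradients thus differ by at most $\mathrm{poly}\cdot\sqrt{F/m}$.

Finally, $F\le\mathrm{poly}\cdot\min(1,F)$ on $\Omega$. Taking $c_0$ small and $C_3$ large proves the lemma. ∎

#### C.6.4. Proof of Lemma C.3

For fixed $D\in\mathcal C$, the loss is quadratic in $L$, with Hessian of norm at most poly. The computation in Lemma 2.2 also applies with $L^*=0$. It shows that the quadratic part is at least $\|W\|^2/(3k)$. Since $a_i\ge3/4$, the Hessian is at least $I/(3k)$.

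Put $Q=1+\max_{D\in\mathcal C}\|\nabla_LF(D,0)\|$ and $N=\max(\|L^{(0)}\|,3kQ)$. Both are at most poly. By (1), a suitable $H=\mathrm{poly}$ exists. If $X_t\in\Omega$, the gradient error is at most one, and
$$\|L^{(t+1)}\|\le\Big(1-\frac{\eta_L}{3k}\Big)\|L^{(t)}\|+\eta_LQ\le N.$$
Thus all iterates lie in the convex set $\Omega$.

Write $\|Z\|_\eta^2=\|Z_D\|^2/\eta_D+\|Z_L\|^2/\eta_L$ and $\mathcal E=G-\nabla F(X_t)$. The actual step $U=X_{t+1}-X_t$ minimizes $\langle G,Z\rangle+\frac12\|Z\|_\eta^2$ over feasible displacements. Since both step sizes are at most $1/2$, every $Z$ satisfies $|\langle\mathcal E,Z\rangle|\le\frac12\|\mathcal E\|^2+\frac14\|Z\|_\eta^2$. Smoothness now gives
$$\begin{aligned}
F_{t+1}-F_t&\le\langle\nabla F,U\rangle+\tfrac14\|U\|_\eta^2\\
&\le\langle G,U\rangle+\tfrac12\|U\|_\eta^2+\tfrac12\|\mathcal E\|^2\\
&\le\langle G,Z\rangle+\tfrac12\|Z\|_\eta^2+\tfrac12\|\mathcal E\|^2\\
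&\le\langle\nabla F,Z\rangle+\|Z\|_\eta^2+\|\mathcal E\|^2.
\end{aligned}$$
Lemma C.2 turns this into (6). ∎

#### C.6.5. Proof of Lemma C.4

Let $L'$ be $L$ with its $i$th entry set to zero. Let $D'$ attain $\Phi(L')$, and evaluate $R,a_j,\mathbf b_j$ at $(D',L')$. We regard $R$ as a vector.

If $\ell_j'\ne0$, the optimality condition for the ball centered at $\mathbf e_j$ supplies a multiplier $\mu_j\ge0$ with
$$p\ell_j'R_{-j}+(\theta\ell_j'^2+\mu_j)\mathbf b_j=0.$$
Thus $p\ell_j'\mathbf b_j=-\chi_jR_{-j}$ for some $0\le\chi_j\le p^2/\theta\le2p$. If $\ell_j'=0$, the same identity holds with $\chi_j=0$. Substituting into the definition of $R$ gives
$$R_j=\frac{a_j\ell_j'-\ell_j^*}{K-\chi_j},\qquad K=1+\sum_j\chi_j\le3k.$$
In particular, $R_i=-\ell_i^*/K$, and $|R_j|\ge\ell_j^*/K$ for all $j\in J$. Set $\mathbf s=R_i\mathbf e_i+pR_{-i}$. By (7),
$$\max_{\|\mathbf d-\mathbf e_i\|\le\rho}\langle\mathbf s,\mathbf d\rangle=R_i+\rho\|\mathbf s\|\ge\frac{\ell_i^*}{nK}\ge\delta.$$

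Replace the $i$th column of $D'$ by a maximizer $\mathbf d$. This changes neither $R$ nor the loss, since $\ell_i'=0$. The derivative of $F$ in $\ell_i$ at the new point is $2\langle\mathbf s,\mathbf d\rangle\ge2\delta$.

For any feasible embeddings, $F$ is a quadratic polynomial in $\ell_i$ with leading coefficient $a_i^2+p\|\mathbf b_i\|^2\le2$. Moving from $L'$ to $L$ therefore gives
$$\Phi(L)\le\Phi(L')-2\delta|\ell_i|+2\ell_i^2.$$
Moving from $L$ to $L'$ with the given embeddings $D$ gives
$$\Phi(L')\le F(D,L')\le\Phi(L)+\zeta+|\ell_i|\frac{\partial F}{\partial\ell_i}(D,L)+2\ell_i^2.$$
Adding these inequalities and dividing by $|\ell_i|$ proves the lemma. ∎
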